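\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Herding on the largest hub and the $\gamma=3$ transition\\ in group choice dilemmas on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the evolutionary game of group choice dilemmas has a phase transition at hyperdegree exponent $\gamma=3$. The setting is a random hypergraph with bounded group sizes and power-law hyperdegrees whose minimum is a large constant. Agents imitate accumulated payoffs by the Fermi rule, at a selection strength independent of the population size. For $\gamma>3$ and small selection strength, a mixed population comes close to the Nash equilibrium and stays there for a stretched exponential time. For $2<\gamma<3$ and any selection strength, it leaves the equilibrium after a sublinear number of updates per agent. If in addition the stakes are small compared with the safe payoff, almost everybody adopts the initial opinion of one agent, the largest hub. This last result holds for every game with small stakes, even when the strategy of the hub is dominated.
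\end{abstract}

\maketitle

{\it Herding} is the convergence of a population on one option for reasons that have little to do with what the option pays. Civilini, Anbarci and Latora proposed that it can arise from the structure of social groups alone \cite{CAL}. In their game each group chooses between a safe action and a risky one by aggregating the opinions of its members, as in the classical theory of choice shifts \cite{Davis}, and individuals imitate co-members who earn more. The risky action pays less as more groups take it, so a well-mixed population settles at a mixed Nash equilibrium (NE). Their simulations agree with this prediction when the number of co-members has a power-law tail with exponent $\gamma>3$, and depart from it when $\gamma<3$. They left the analytical description of the transition open.

The problem is part of the wider question of how hubs, which collect payoffs from many interactions, steer imitation \cite{SP,Masuda,MFH}. The available methods do not settle it, for three reasons. First, results for games on large scale-free networks rest mostly on simulations and mean-field closures \cite{SP,Masuda,CCS}. Second, the general exact theories either expand in the selection strength at fixed population size \cite{Allen,Wang}, or let that strength vanish as the population grows. The latter is the case in Chen's proof of the replicator equation, which also requires all nodes to have comparable weights \cite{Chen}. Neither approach covers a hub whose payoff advantage far exceeds the noise in imitation. Third, stubborn agents are known to control voter models \cite{Mobilia,MGR}, and steepest ascent in the degree has a giant basin when the degree distribution is broad \cite{Carmi}. These models, however, contain no game that could reward dissent.

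In this Letter, we prove that the transition exists and identify its mechanism. We consider bounded group sizes and a large but fixed minimum hyperdegree, and we keep the selection strength fixed as the population grows. Above $\gamma=3$, at small selection strength, the payoffs determine the outcome and a mixed initial state is forgotten. Below $\gamma=3$, at small stakes, the initial opinion of a single agent determines the outcome and the payoffs are irrelevant. No closure approximation is used. The proofs are in the Supplemental Material (SM).

{\bf Model.~~}
There are $M$ agents. Given $\gamma>2$ and an integer $k_0\ge1$, agent $i$ has hyperdegree
\begin{equation}
k_i=\lceil k_0\kappa_i\rceil,\qquad \kappa_i=(M/i)^{1/(\gamma-1)} .
\end{equation}
This is a power law with exponent $\gamma$, minimum $k_0$ and bounded mean. Agent $1$ is the largest hub. There are $N$ groups, with arbitrary sizes $2\le q_g\le\bar q$ that add up to $D=\sum_ik_i$. Agent $i$ has $k_i$ stubs, group $g$ has $q_g$ seats, and stubs are assigned to seats by a uniformly random bijection. Repeated memberships count with multiplicity. Since $\bar q$ is fixed, the number of co-memberships also has exponent $\gamma$.

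Each agent is safe ($x_i=0$) or tempted ($x_i=1$). With $\mu_i=k_i/D$, the individual risk propensity is $u=\sum_i\mu_ix_i$. A \emph{decision scheme} is a family of nondecreasing functions $F_q$ with $F_q(0)=0$ and $F_q(q)=1$. A group $g$ with $n$ tempted members takes the risk with probability $f_g=F_{q_g}(n)$. Simple majority, two-thirds majority, unanimity and proportionality are examples. The risk propensity of the groups is $z=N^{-1}\sum_gf_g$.

A safe group earns $S$. A risky group earns $T-C$ with probability $w_p(z)=\min(1,\theta/z)$, and $S-C$ otherwise. We assume $\theta>0$, $0<C\le S$, $T-C>S$ and $z^*:=\theta(T-S)/C<1$. We call $\epsilon=(T-S)/S$ the \emph{stakes}. The expected gain from taking the risk is $S\,d(z)$, where
\begin{equation}\label{eq:d}
d(z)=\epsilon\,[\,w_p(z)-\theta/z^*\,].
\end{equation}
It vanishes at the NE $z=z^*$. The payoff $\pi_i$ of an agent is the sum of the payoffs of its $k_i$ groups.

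Each agent $i$ updates at rate one. It picks one of its seats uniformly, and then another seat of that group uniformly. Call the occupant of the latter $j$. The group payoffs are drawn afresh and independently, and $i$ copies $j$ with the Fermi probability
\begin{equation}\label{eq:fermi}
\sigma\big(w(\pi_j-\pi_i)\big),\qquad \sigma(y)=1/(1+e^{-y}).
\end{equation}
We measure the selection strength by $\omega=wSk_0$ and set $\ell=\log(e+1/\omega)$.

This is the game of Ref.~\cite{CAL} with costs and rewards independent of the group size, as in the main figures of that work. Our version differs in having bounded group sizes, a deterministic degree sequence, independent lotteries, and a reference agent sampled through a group. In addition, the simulations shown in Ref.~\cite{CAL} divide $w$ by the largest payoff difference in the population, whereas our $w$ does not depend on $M$.

{\bf Results.~~}
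A property of the hypergraph holds \emph{with high probability} (whp) if its probability tends to one as $M\to\infty$ with the other parameters fixed. Expectations in the theorems are over the dynamics on a given hypergraph. The two relevant time scales are
\begin{equation}
t_-=BM^{\tau}\log M,\quad t_+=\exp(M^{\tau/2}),\quad \tau=\frac{\gamma-2}{\gamma-1},
\end{equation}
with $B$ a constant. Our first result does not depend on the game. In it, the agents may have any finite number of strategies, and the $\pi_i$ may be arbitrary random functions of the current state.

\begin{theorem}[Herding]\label{th:herd}
Let $2<\gamma<3$. There are $c,B>0$, depending only on $\gamma$ and $\bar q$, and for each $\omega>0$ there is $c_\omega>0$, such that the following holds whp for every sufficiently large $k_0$. Consider any game whose payoffs always satisfy
\begin{equation}\label{eq:small}
|\pi_i-Sk_i|\le (c/\ell)\,Sk_i\qquad\text{for all } i .
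\end{equation}
From every initial state, and at every $t\in[t_-,t_+]$, the expected fraction of agents who do not hold the initial strategy of agent $1$ is at most $e^{-c_\omega k_0}$. So is the expected fraction of groups that contain such an agent.
\end{theorem}

Agent $1$ shares a group with a vanishing fraction of the population. Its strategy takes over even if nobody else holds it at the start, and even if it is strictly dominated. The bound in Eq.~\eqref{eq:small} is independent of $M$, so the takeover is not an effect of random drift. Since groups of size two are allowed, the theorem also covers pairwise games on scale-free networks.

For the choice dilemma we obtain both sides of the transition. Primed constants may depend on $\gamma,\bar q,\theta,z^*$, and on $\lambda,u_0$ below, but not on $\epsilon,\omega,k_0,M$.

\begin{theorem}[Transition]\label{th:trans}
Consider the choice dilemma with any decision scheme. The following hold whp.

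(a) Let $2<\gamma<3$ and $\omega>0$, let $k_0$ be sufficiently large, and let $c$ be as in Theorem~\ref{th:herd}. If $\epsilon\le c/\ell$, then from every initial state
\begin{equation}\label{eq:herd}
\E\,|z(t)-x_1(0)|\le e^{-c_\omega k_0}\quad\text{for all } t\in[t_-,t_+].
\end{equation}
If taking the risk requires unanimity and $x_1(0)=1$, the weaker condition $C/S\le c/\ell$ suffices. For arbitrary stakes and any initial state, the mean time to leave the interval $|z-z^*|\le c'/\ell$ is at most $2t_-$.

(b) Let $\gamma>3$, $0<\lambda<\min(1,\gamma-3)$ and $0<u_0<1/2$. Assume $\omega^\lambda\le c''\epsilon$ and $k_0\ge\omega^{-4}$. From every initial state with $u\in[u_0,1-u_0]$, with probability $1-o(1)$,
\begin{equation}\label{eq:nash}
|z(t)-z^*|\le B'\omega^\lambda/\epsilon\quad\text{for all } t\in[t_0,t_+],
\end{equation}
where $t_0=B'(\epsilon\omega)^{-1}\log(1/\omega)$.

(c) If agents compare payoffs per group, that is, if $\pi_i$ is replaced by $k_0\pi_i/k_i$ in Eq.~\eqref{eq:fermi}, then (b) holds for every $\gamma>2$ and every $\lambda\in(0,1)$.
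\end{theorem}

To compare the phases, fix two exponents $2<\gamma_-<3<\gamma_+$, and take $\omega$ small and then $k_0$ large. For any given game, the window in Eq.~\eqref{eq:nash} is much narrower than $c'/\ell$. The lifetime of the NE is therefore at least stretched exponential at $\gamma_+$ and sublinear at $\gamma_-$. In the range $\omega^\lambda\ll\epsilon\le c/\ell$ the contrast is complete. The same game with the same imitation rule gives $z\approx z^*$ at $\gamma_+$, and $z\approx0$ or $z\approx1$ at $\gamma_-$.

In the herding regime, independent unbiased initial opinions lead to each extreme with probability close to $1/2$. The susceptibility $N\,\mathrm{Var}(z)/\E z$ of Ref.~\cite{CAL}, taken over runs, is then of order $N$. A risky herd lowers the mean group payoff from its NE value $S$ to about $S-C(1-z^*)$. Giving every member a veto over the risky action does not prevent it.

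We now outline why the threshold is $\gamma=3$. A hub earns so much that it almost never copies a much smaller agent. An agent of relative size $\kappa$ has of order $k_0\kappa^{3-\gamma}$ co-memberships with larger agents. For $\gamma<3$ this number grows with $\kappa$, so nearly every hub has superiors to copy, and the hubs form one hierarchy. This is the geometry behind the giant basin of Ref.~\cite{Carmi}.

The hierarchy must also overcome selection among the smaller agents, those below a size $K$ of order $\ell/\omega$ when $\omega$ is small. Among them, dissent grows at a rate at most of order $\epsilon\omega\sum_{\kappa_j<K}\mu_j\kappa_j$, and contact with larger agents removes it at a rate of order $K^{2-\gamma}$. For $\gamma<3$ the sum is of order $K^{3-\gamma}$, and removal wins when $\epsilon\ell$ is small. The proof combines the two ranges of sizes in one Lyapunov function, in which a dissenter has a weight exponential in its size below $K$ and polynomial above $K$.

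For $\gamma>3$ the sum converges, and selection at rate $\epsilon\omega$ outweighs the pull of the hubs, of order $\omega^{\gamma-2}$. We show that $z=\Phi(u)+O(k_0^{-1/2})$ in every state, where
\begin{equation}
\Phi(u)=N^{-1}\textstyle\sum_g\E\,F_{q_g}\big(\mathrm{Bin}(q_g,u)\big)
\end{equation}
is Davis's formula for randomly composed groups \cite{Davis}. Up to errors bounded in the SM, $u$ then obeys the replicator equation
\begin{equation}\label{eq:rep}
\dot u=\omega V(u),\quad V(u)=\Omega\,u(1-u)\,\Phi'(u)\,d(\Phi(u)),
\end{equation}
with $\Omega>0$ of order one. Hence the groups reach the NE, while individual opinion settles near $\Phi^{-1}(z^*)$. The difference is the choice shift. Part (c) refines the explanation proposed in Ref.~\cite{CAL}. A divergent second moment does not by itself cause herding: hubs must also be judged by their total payoff.

In conclusion, at fixed small selection strength and large minimum hyperdegree, $\gamma=3$ separates populations that remain at the NE from populations that abandon it. At small stakes the latter follow their best connected member. The herd is risky or safe according to the opinion of that member, and we do not derive the systematic shift towards risk seen in the finite-size simulations of Ref.~\cite{CAL}. Small minimum hyperdegrees, unbounded group sizes, the case $\gamma=3$, strong selection for $\gamma>3$, and the general long-run state at large stakes for $\gamma<3$ remain open.

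\begin{thebibliography}{99}
\bibitem{CAL} A. Civilini, N. Anbarci, and V. Latora, Phys. Rev. Lett. \textbf{127}, 268301 (2021), arXiv:2104.11270.
\bibitem{Davis} J. H. Davis, Psychol. Rev. \textbf{80}, 97 (1973).
\bibitem{SP} F. C. Santos and J. M. Pacheco, Phys. Rev. Lett. \textbf{95}, 098104 (2005).
\bibitem{Masuda} N. Masuda, Proc. R. Soc. B \textbf{274}, 1815 (2007).
\bibitem{MFH} W. Maciejewski, F. Fu, and C. Hauert, PLoS Comput. Biol. \textbf{10}, e1003567 (2014).
\bibitem{CCS} G. Cimini, C. Castellano, and A. S\'anchez, \emph{Dynamics to equilibrium in network games: individual behavior and global response}, arXiv:1404.5410.
\bibitem{Allen} B. Allen \emph{et al.}, Nature \textbf{544}, 227 (2017).
\bibitem{Wang} D. Wang \emph{et al.}, \emph{Evolutionary game on any hypergraph}, arXiv:2404.03305.
\bibitem{Chen} Y.-T. Chen, \emph{The replicator equation in stochastic spatial evolutionary games}, arXiv:2010.06025.
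\bibitem{Mobilia} M. Mobilia, Phys. Rev. Lett. \textbf{91}, 028701 (2003).
\bibitem{MGR} N. Masuda, N. Gibert, and S. Redner, Phys. Rev. E \textbf{82}, 010103(R) (2010).
\bibitem{Carmi} S. Carmi, P. L. Krapivsky, and D. ben-Avraham, Phys. Rev. E \textbf{78}, 066111 (2008).
\bibitem{SR} V. Sood and S. Redner, Phys. Rev. Lett. \textbf{94}, 178701 (2005).
\bibitem{McD} C. McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics (Cambridge University Press, 1989), p.~148.
\bibitem{vdG} S. van de Geer, Ann. Statist. \textbf{23}, 1779 (1995).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{\large Supplemental Material: Herding on the largest hub and the $\gamma=3$ transition in group choice dilemmas on hypergraphs}

\section{Notation and imitation probabilities}

Throughout, $M$ is large compared with all other parameters. The positive constant $c_\omega$ may depend on $\omega$, but not on $k_0$ or $M$, and may decrease from line to line. Put $a=1/(\gamma-1)$, so that $\tau=1-a$. Since $k_0\kappa_i\le k_i\le2k_0\kappa_i$ and $M\le\sum_i\kappa_i\le M/(1-a)$,
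\begin{equation}\label{S:mu}
k_0M\le D\le\frac{2k_0M}{1-a},\qquad \frac{(1-a)\kappa_i}{2M}\le\mu_i\le\frac{2\kappa_i}{M}.
\end{equation}
Let $n_{ig}$ be the number of seats of $i$ in group $g$, and let $P_{ij}$ be the probability that $i$ picks $j$ as reference. For $j\ne i$,
\begin{equation}\label{S:P}
k_iP_{ij}=\sum_g\frac{n_{ig}n_{jg}}{q_g-1},\qquad\text{so that}\qquad \mu_iP_{ij}=\mu_jP_{ji}.
\end{equation}
In state $x$, agent $i$ copies $j$ at rate $P_{ij}p_{ij}$, where $p_{ij}=\E[\sigma(w(\pi_j-\pi_i))\mid x]$. Note that $p_{ij}+p_{ji}=1$.

We use two standard inequalities.

(I) If a function $Z$ of a uniform permutation of $D$ objects changes by at most $b$ under every transposition, then $\Prob(|Z-\E Z|\ge r)\le2\exp[-r^2/(2Db^2)]$ \cite{McD}.

(II) If a martingale $Z$ starts at $0$, has jumps of size at most $b$, and has predictable quadratic variation at most $\nu$ on $[0,1]$, then $\Prob(\sup_{t\le1}|Z_t|\ge r)\le2\exp[-r^2/(2\nu+2br)]$ \cite{vdG}.

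In the choice dilemma, $C\le S$ gives $\epsilon\le z^*/\theta$. By Eq.~\eqref{eq:d}, $d$ is Lipschitz with constant $\epsilon/\theta$, satisfies $-C/S\le d\le\epsilon$, and
\begin{equation}\label{S:d}
\frac{d(z)}{z^*-z}\ge\epsilon\min(\theta,\,1-\theta/z^*)\qquad(z\ne z^*).
\end{equation}
Let $\bar f_i=k_i^{-1}\sum_gn_{ig}f_g$. The first lemma shows that the lotteries amount to a small shift of the payoffs.

\begin{lemma}\label{L:lottery}
In every state of the choice dilemma,
\[
p_{ij}=\sigma\Big(\omega\big[\kappa_j(1+d(z)\bar f_j)-\kappa_i(1+d(z)\bar f_i)+\xi_{ij}\big]\Big),\qquad
|\xi_{ij}|\le\frac{B_0(1+\omega)(\kappa_i+\kappa_j)}{k_0},
\]
where $B_0$ depends only on $\bar q,\theta,z^*$.
\end{lemma}

\begin{proof}
Given the state, $Y=w(\pi_j-\pi_i)$ is a sum of independent terms, one for each group. The term of group $g$ lies in an interval of length $w\epsilon S|n_{jg}-n_{ig}|$. The squared lengths add up to at most $(w\epsilon S)^2\bar q(k_i+k_j)$. Hoeffding's lemma gives
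\[
\log\E e^{\pm(Y-\E Y)}\le\nu:=\bar q\,\epsilon^2\omega^2(\kappa_i+\kappa_j)/(4k_0).
\]
Now $\sigma(y)$ is a concave increasing function of $e^y$. By Jensen's inequality, $\E\sigma(\pm Y)\le\sigma(\pm\E Y+\nu)$. Thus $p_{ij}$ lies between $\sigma(\E Y-\nu)$ and $\sigma(\E Y+\nu)$. Finally, $w\E\pi_i=\omega(k_i/k_0)(1+d\bar f_i)$ and $|k_i/k_0-\kappa_i|\le1/k_0$.
\end{proof}

\section{A weight function for the dissenters}

In this section and the next two, $2<\gamma<3$. Put $\alpha=\gamma-2\in(0,1)$. Then $1/2<a<1$, $1/a=1+\alpha$ and $\kappa_i^{-\alpha}=i\kappa_i/M$. Let $s\ge10$ be a constant, to be fixed in terms of $\gamma$ and $\bar q$ in Lemma~\ref{L:bad}. Define
\[
\eta=\frac1{s^4\ell},\qquad K=\max\Big(1,\frac{s^3\ell}{\omega}\Big),\qquad
\phi(\kappa)=\begin{cases}e^{(1+\eta)\omega\kappa},&1\le\kappa\le K,\\[2pt] \phi(K)\,(\kappa/K)^s,&\kappa>K,\end{cases}
\]
and write $\phi_i=\phi(\kappa_i)$ and $\rho_i=\max(\kappa_i,K)^{-\alpha}$. The exponential part of $\phi$ is a tilted form of the conserved weights of heterogeneous voter models \cite{SR,MGR}. The polynomial part makes the estimates insensitive to the game. We need two properties:
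\begin{align}
\phi(\kappa')&\le\phi(\kappa)(\kappa'/\kappa)^s&&\text{for }\kappa\ge K,\ \kappa'\ge1,\label{S:phi1}\\
\phi(\kappa')&\le\phi(\kappa)\,e^{\omega(\kappa'-\kappa)/4}&&\text{for }\kappa'\ge\kappa\ge K.\label{S:phi2}
\end{align}
The second follows from $s/K\le\omega/4$. The first is an equality when $\kappa'\ge K$. On $[1,K]$ the function $(1+\eta)\omega\kappa'-s\log\kappa'$ is convex, so it suffices to check that $\omega(K-1)\ge s\log K$. This is clear if $\omega\ge s$. If $\omega<s$, then $K\ge2$ and $\omega(K-1)\ge s^3\ell/2\ge s(3\log s+2)\ell\ge s\log K$.

We will compare $p_{ij}$ with
\begin{equation}\label{S:pbar}
\bar p_{ij}=\sigma\big(\omega[(1+\eta)\kappa_j-(1-\eta)\kappa_i]\big),\qquad\text{which satisfies}\qquad\bar p_{ij}+\bar p_{ji}\ge1 .
\end{equation}
Put $A_{ij}=\omega[(1+\eta)\kappa_i-(1-\eta)\kappa_j]$, so that $\bar p_{ji}=\sigma(A_{ij})$. The net weight that a dissenter $i$ can produce through contact with $j$ is
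\begin{equation}\label{S:r}
r_{ij}=\phi_j\bar p_{ji}-\phi_i(1-\bar p_{ji})=\phi_i\,\sigma(-A_{ij})\Big[e^{A_{ij}}\frac{\phi_j}{\phi_i}-1\Big].
\end{equation}

\begin{lemma}\label{L:weight}
There are $c_1,B_1>0$, depending only on $\gamma$, with the following property. For every $i\ge2$ there are a set of agents $U_i\not\ni i$ and numbers $h_{ij}\in[0,3]$, with $h_{ii}=0$, such that
\[
r_{ij}\le\phi_i\big(h_{ij}-\tfrac14\mathbf 1[j\in U_i]\big)\quad(j\ne i),\qquad
\sum_j\mu_jh_{ij}\le\frac{B_1\rho_i}{s},\qquad \mu(U_i):=\sum_{j\in U_i}\mu_j\ge c_1\rho_i .
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{S:r}, $r_{ij}\le-\phi_i/4$ whenever $A_{ij}\le0$ and $e^{A_{ij}}\phi_j/\phi_i\le1/2$. We check these two conditions on $U_i$ and put $h_{ij}=0$ there. Implicit constants in this proof depend only on $\gamma$.

\emph{Case $\kappa_i<K$.} Here $K>1$, so $\eta\omega K=1/s$. We have $e^{A_{ij}}\phi_j/\phi_i=\phi_je^{-(1-\eta)\omega\kappa_j}$. This equals $e^{2\eta\omega\kappa_j}$ if $\kappa_j\le K$. By Eq.~\eqref{S:phi2}, it is at most $e^{2/s-\omega(\kappa_j-K)/2}$ if $\kappa_j>K$. Since $\omega K\ge s^3$, both conditions hold on $U_i=\{j:\kappa_j\ge2K\}$. For the other $j\ne i$, the bracket in Eq.~\eqref{S:r} is at most
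\[
e^{2\eta\omega\min(\kappa_j,K)}-1\le3\eta\omega\kappa_j=:h_{ij}\le6/s .
\]
Let $J=M(2K)^{-1-\alpha}$, so that $U_i=\{j\le J\}$. By Eq.~\eqref{S:mu}, $\mu(U_i)\ge(1-a)K\lfloor J\rfloor/M\ge c_1K^{-\alpha}$. Because $2a>1$, comparison with an integral gives
\[
\sum_j\mu_jh_{ij}\le\frac{6\eta\omega}{M}\sum_{j>J}\kappa_j^2\le\frac{6\eta\omega}{M}(2K)^2\Big(1+\frac{J}{2a-1}\Big)=O(\eta\omega K^{1-\alpha})=O(\rho_i/s).
\]

\emph{Case $\kappa_i\ge K$.} Now $\rho_i=i\kappa_i/M$. Let $U_i=\{j:\kappa_j\ge(1+1/s)\kappa_i\}$. For $j\in U_i$ put $\Delta=\kappa_j-\kappa_i\ge\kappa_i/s$. Then $A_{ij}=\omega[2\eta\kappa_i-(1-\eta)\Delta]\le-3\omega\Delta/4$. By Eq.~\eqref{S:phi2},
\[
e^{A_{ij}}\phi_j/\phi_i\le e^{-\omega\Delta/2}\le e^{-s^2/2}\le1/2 .
\]
Since $2^a>1+1/s$, the set $U_i$ contains all $j\le i/2$. There are at least $i/3$ of these, so Eq.~\eqref{S:mu} gives $\mu(U_i)\ge c_1\rho_i$.

For the other $j\ne i$ we use $r_{ij}\le\phi_j$ and Eq.~\eqref{S:phi1}, and take $h_{ij}=(\kappa_j/\kappa_i)^s\le3$. The agents $j>i$ contribute
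\[
\sum_{j>i}\mu_jh_{ij}\le\frac{2\kappa_i}{M}\sum_{j>i}(i/j)^{a(s+1)}\le\frac{2\rho_i}{a(s+1)-1}=O(\rho_i/s).
\]
An agent $j<i$ outside $U_i$ has $j>i(1+1/s)^{-1/a}\ge i(1-2/s)$. There are fewer than $2i/s$ such agents, and each has $\mu_j\le4\kappa_i/M$. They too contribute $O(\rho_i/s)$.
\end{proof}

\section{Agents with atypical groups}

Let $R_i=\sum_{j\ne i}P_{ij}r_{ij}$ and $c_2=c_1/(32\bar q^2)$. An agent $i\ge2$ is \emph{good} if $R_i\le-c_2\phi_i\rho_i$, and \emph{bad} otherwise. This definition involves neither the game nor the state.

\begin{lemma}\label{L:bad}
Fix $s\ge10$ such that $7\bar qB_1/s\le c_2$. For all sufficiently large $k_0$, whp
\[
\Sigma:=\sum_{i\ \mathrm{bad}}\mu_i\phi_i\le e^{-c_\omega k_0}.
\]
\end{lemma}

\begin{proof}
Fix $i\ge2$ and reveal its groups in rounds. In each round, reveal the seat of one unplaced stub of $i$, and then draw the stubs in the other seats of that group one at a time. Each draw is uniform among the unplaced stubs. There are between $k_i/\bar q$ and $k_i$ rounds, and at most $\bar qk_i\le D/2$ stubs are placed. By Eq.~\eqref{S:P}, each drawn stub of an agent $j\ne i$ contributes between $1/\bar q$ and $1$ to $k_iP_{ij}$.

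Let $\delta=B_1/s$, and let $Z$ be the sum of $h_{ij}$ over all draws, where $j$ is the owner of the drawn stub. Then $k_i\sum_jP_{ij}h_{ij}\le Z$. Each term of $Z$ has conditional mean at most $2\delta\rho_i$. Since $e^{h/3}\le1+2h/3$ on $[0,3]$, we get $\E e^{Z/3}\le\exp(\frac43\bar q\delta k_i\rho_i)$. Hence
\begin{equation}\label{S:up}
\sum_jP_{ij}h_{ij}\le7\bar q\delta\rho_i\le c_2\rho_i
\end{equation}
except with probability at most $\exp(-\bar q\delta k_i\rho_i)$.

As long as fewer than half of the stubs of $U_i$ have been drawn, the first draw of a round belongs to $U_i$ with conditional probability at least $\mu(U_i)/2$. If half of them are ever drawn, the number drawn is at least $D\mu(U_i)/2\ge k_i\mu(U_i)/2$. Compare the first $\lceil k_i/\bar q\rceil$ rounds with a binomial variable and apply Chernoff's bound. Except with probability at most $\exp[-k_i\mu(U_i)/(16\bar q)]$, at least $k_i\mu(U_i)/(4\bar q)$ stubs of $U_i$ are drawn. In that case
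\begin{equation}\label{S:low}
\frac14\sum_{j\in U_i}P_{ij}\ge\frac{c_1\rho_i}{16\bar q^2}=2c_2\rho_i .
\end{equation}
By Lemma~\ref{L:weight}, Eqs.~\eqref{S:up} and \eqref{S:low} imply that $i$ is good. Since $k_i\rho_i\ge k_0K^{-\alpha}\kappa_i^{1-\alpha}$, there is $c_3=c_3(\gamma,\bar q)>0$ such that
\begin{equation}\label{S:bad}
\Prob(i\text{ is bad})\le2\exp\big(-c_3k_0K^{-\alpha}\kappa_i^{1-\alpha}\big).
\end{equation}
We have $\phi_i\le\phi(K)\kappa_i^s$. Because $\alpha<1$, the product of $\kappa_i^s$ and the right side of Eq.~\eqref{S:bad} is largest at $\kappa_i=1$ once $k_0$ is large. Therefore $\E\Sigma\le2\phi(K)\exp(-c_3k_0K^{-\alpha})$.

It remains to show concentration. By Eq.~\eqref{S:bad}, whp no agent with $\kappa_i>M^{1/(4s+4)}$ is bad. Every other agent has $\mu_i\phi_i\le2\phi(K)M^{-3/4}$. Exchanging the stubs in two seats changes $R_i$ for at most $2\bar q$ agents. By (I), the contribution of these other agents to $\Sigma$ is whp within $o(1)$ of its mean.
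\end{proof}

\section{Herding on the largest hub}

An agent is a \emph{follower} if it holds the initial strategy of agent $1$, and a \emph{dissenter} otherwise. We set $B=(as+1)/c_2$ in the definition of $t_-$.

\begin{lemma}\label{L:herd}
Let $k_0$ be sufficiently large, and let the hypergraph satisfy the conclusion of Lemma~\ref{L:bad}. Consider any process in which $i$ copies $j$ at rate $P_{ij}p_{ij}(x)$, where $p_{ij}+p_{ji}=1$ and
\begin{equation}\label{S:H}
p_{ij}(x)\le\bar p_{ij}\qquad\text{whenever $i$ is a follower and $j$ is a dissenter.}
\end{equation}
Then $\sum_i\mu_i\Prob(i\text{ dissents at time }t)\le e^{-c_\omega k_0}$ for all $t\in[t_-,t_+]$.
\end{lemma}

\begin{proof}
Since $\kappa_2/\kappa_1=2^{-a}<2^{-1/2}$, agent $1$ abandons its strategy at rate at most $\bar p_{12}\le\exp(-\omega M^a/4)$. As $\tau/2<a$, this happens before $t_+$ with probability $o(1)$. We may therefore freeze agent $1$.

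Let $X_i$ be the indicator that $i$ dissents, and let $y_i=\E X_i$, so that $y_1=0$. For $i\ge2$, Eq.~\eqref{S:H} gives
\begin{align*}
\dot y_i&\le\sum_{j\ne i}P_{ij}\,\E\big[\bar p_{ij}(1-X_i)X_j-(1-\bar p_{ji})X_i(1-X_j)\big]\\
&\le\sum_{j\ne i}P_{ij}\big[\bar p_{ij}y_j-(1-\bar p_{ji})y_i\big]=:(\Lambda y)_i .
\end{align*}
The terms dropped in the second line are $-P_{ij}(\bar p_{ij}+\bar p_{ji}-1)\E X_iX_j\le0$.

Let $G$ be the set of good agents and $\Lambda_G$ the restriction of $\Lambda$ to $G\times G$. Bounding $y_j$ by $1$ for bad $j$, we get $\dot y\le\Lambda_Gy+\psi$ on $G$, where $\psi_i=\sum_{j\ \mathrm{bad}}P_{ij}\bar p_{ij}$. The off-diagonal entries of $\Lambda_G$ are nonnegative, so $e^{t\Lambda_G}$ has nonnegative entries, and on $G$
\begin{equation}\label{S:duh}
y(t)\le e^{t\Lambda_G}y(0)+\int_0^te^{t'\Lambda_G}\psi\,dt' .
\end{equation}
For a nonnegative vector $v$ supported on $G$, write $\|v\|=\sum_i\mu_i\phi_iv_i$. We have $(\Lambda v)_i\ge0$ for $i\notin G$. The symmetry in Eq.~\eqref{S:P} then gives
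\[
\sum_{i\in G}\mu_i\phi_i(\Lambda_Gv)_i\le\sum_{i=1}^M\mu_i\phi_i(\Lambda v)_i=\sum_{i\in G}\mu_iv_iR_i\le-c_2\sum_{i\in G}\mu_i\phi_i\rho_iv_i .
\]
Apply this to $e^{t\Lambda_G}v$. Using first $\rho_i\ge M^{-\tau}$ and then $\phi_i\rho_i\ge K^{-\alpha}$, we obtain
\begin{equation}\label{S:decay}
\|e^{t\Lambda_G}v\|\le e^{-c_2tM^{-\tau}}\|v\|,\qquad
\int_0^\infty\sum_{i\in G}\mu_i(e^{t\Lambda_G}v)_i\,dt\le\frac{K^\alpha}{c_2}\|v\| .
\end{equation}
The restriction of $y(0)$ to $G$ has norm at most $\phi(K)M^{as}$. For bad $j$ and $i\in G$, Lemma~\ref{L:weight} gives $\phi_i\bar p_{ij}\le r_{ji}+\phi_j\le4\phi_j$. Hence
\[
\|\psi\|=\sum_{j\ \mathrm{bad}}\mu_j\sum_{i\in G}P_{ji}\phi_i\bar p_{ij}\le4\Sigma .
\]
Since $\phi_i\ge1$, Eqs.~\eqref{S:duh} and \eqref{S:decay} yield
\[
\sum_i\mu_iy_i(t)\le\Big(1+\frac{4K^\alpha}{c_2}\Big)\Sigma+\phi(K)M^{as}e^{-c_2tM^{-\tau}} .
\]
For $t\ge t_-$ the last term is at most $\phi(K)/M$. Lemma~\ref{L:bad} completes the proof.
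\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:herd}]
Take $c=s^{-4}/2$, so that $c/\ell=\eta/2$. For $k_0\ge4/\eta$, Eq.~\eqref{eq:small} gives $(1-\eta)\omega\kappa_i\le w\pi_i\le(1+\eta)\omega\kappa_i$ for all $i$. Thus $p_{ij}\le\bar p_{ij}$, and Lemma~\ref{L:herd} applies. By Eq.~\eqref{S:mu}, the fraction of dissenters is at most $2(1-a)^{-1}\sum_i\mu_iX_i$. The fraction of groups containing a dissenter is at most $(D/N)\sum_i\mu_iX_i\le\bar q\sum_i\mu_iX_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trans}(a)]
A group without dissenters has $f_g=x_1(0)$, so $|z-x_1(0)|\le\bar q\sum_i\mu_iX_i$. Hence Eq.~\eqref{eq:herd} holds whenever Eq.~\eqref{S:H} does. Take $k_0$ so large that $|\xi_{ij}|\le\eta(\kappa_i+\kappa_j)/2$ in Lemma~\ref{L:lottery}. Then
\begin{equation}\label{S:near}
p_{ij}\le\bar p_{ij}\quad\text{for all }i,j,\text{ in every state with }|d(z)|\le\eta/2 .
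\end{equation}
If $\epsilon\le c/\ell=\eta/2$, this covers all states.

Under unanimity with $x_1(0)=1$, a dissenter $j$ is safe and has $\bar f_j=0$. A follower $i$ has $d\bar f_i\ge-C/S\ge-\eta/2$. Lemma~\ref{L:lottery} again gives Eq.~\eqref{S:H}.

For arbitrary stakes, let $I=\{z:|z-z^*|\le c'/\ell\}$ with $c'=\min\{c\theta^2/z^*,\,z^*/2,\,(1-z^*)/2\}$. Then $|d|\le\eta/2$ on $I$. Define a second process by projecting each $p_{ij}$ onto the interval $[1-\bar p_{ji},\bar p_{ij}]$. This preserves $p_{ij}+p_{ji}=1$. By Eq.~\eqref{S:near}, the two processes can be coupled to agree until $z$ leaves $I$. The second process satisfies Eq.~\eqref{eq:herd}, and $I$ is bounded away from $0$ and $1$. By Markov's inequality, for large $k_0$ it is outside $I$ at time $t_-$ with probability at least $1/2$. So from every state the original process leaves $I$ within time $t_-$ with probability at least $1/2$. By the Markov property, its mean exit time is at most $2t_-$.
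\end{proof}

\section{Group choices as a function of the individual risk propensity}

From now on, implicit constants may depend on $\gamma,\bar q,\theta,z^*,\lambda,u_0$ only. We write $\langle b\rangle=\sum_i\mu_ib_i$. For $n\in\{0,1\}$ define
\[
\Phi_n(u)=\frac1D\sum_gq_g\,\E\,F_{q_g}\big(n+\mathrm{Bin}(q_g-1,u)\big).
\]
Differentiating the binomial probabilities, and using that the increments of $F_q$ are nonnegative and add up to one, gives
\begin{equation}\label{S:Phi}
\Phi_1-\Phi_0=\frac ND\,\Phi',\qquad \min(u,1-u)^{\bar q}\le\Phi'(u)\le\bar q .
\end{equation}
In particular $u^*=\Phi^{-1}(z^*)$ lies in $[z^*/\bar q,\,1-(1-z^*)/\bar q]$.

\begin{lemma}\label{L:mix}
Let $\gamma>2$. Whp, simultaneously for all states $x$,
\[
|z-\Phi(u)|+\sum_i\mu_i\,|(Px)_i-u|+\sum_i\mu_i\,|\bar f_i-\Phi_{x_i}(u)|=O(k_0^{-1/2}).
\]
\end{lemma}

\begin{proof}
Fix $x\in\{0,1\}^M$ and signs $\varsigma\in\{-1,1\}^M$, and consider
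\[
z-\Phi(u),\qquad\sum_i\mu_i\varsigma_i\big((Px)_i-u\big),\qquad\sum_i\mu_i\varsigma_i\big(\bar f_i-\Phi_{x_i}(u)\big).
\]
Up to an additive constant, each is a sum over groups of terms of size $O(1/D)$, and each term depends only on the occupants of its group. If the occupants were independent with law $\mu$, all three means would vanish. The true law of the occupants of one group is within $O(1/D)$ of this in total variation, so the means are $O(1/D)$. A transposition changes each quantity by $O(1/D)$. By (I) and $D\ge k_0M$, there is a constant $B_2$ such that each exceeds $B_2k_0^{-1/2}$ in absolute value with probability at most $2e^{-2M}$. A union bound over the $4^M$ pairs $(x,\varsigma)$ completes the proof.
\end{proof}

\section{Derivation of Eq.~(\ref{eq:rep})}

Assume the hypotheses of Theorem~\ref{th:trans}(b) and the conclusion of Lemma~\ref{L:mix}. Since $\epsilon\le z^*/\theta$, we can make $\omega$ as small as needed by choosing $c''$ small. Recall that $k_0^{-1/2}\le\omega^2$. Put
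\[
\hat\kappa_i=\min(\kappa_i,1/\omega),\qquad b_i=\omega\hat\kappa_i\in[\omega,1].
\]
Because $2+\lambda<\gamma-1$, Eq.~\eqref{S:mu} gives $\langle\kappa^{1+\lambda}\rangle=O(1)$. This is the only place where $\gamma>3$ is used. Since $b_i^2\le(\omega\kappa_i)^{1+\lambda}$, it follows that
\begin{equation}\label{S:mom}
1\le\langle\hat\kappa\rangle=O(1),\qquad\langle b\rangle=O(\omega),\qquad\langle b^2\rangle=O(\omega^{1+\lambda}).
\end{equation}
We follow two observables,
\[
m=\sum_i\mu_ie^{b_i}x_i=u+O(\omega),\qquad v=\sum_i\mu_i\hat\kappa_i(x_i-u)=O(1).
\]
The weights in $m$ cancel the effect of the safe payoffs $Sk_i$, and $v$ measures the correlation between opinion and size. In Eq.~\eqref{eq:rep} we take $\Omega=N\langle\hat\kappa\rangle/(2D)$.

\begin{lemma}\label{L:drift}
Let $\mathcal L$ be the generator of the dynamics. In every state,
\[
\mathcal Lm=\omega\big[V(u)+O(|v|+\omega^\lambda)\big],\qquad \mathcal Lv=-\tfrac12v+O(\omega^\lambda).
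\]
\end{lemma}

\begin{proof}
We first claim that
\begin{equation}\label{S:taylor}
p_{ij}=\tfrac12+O(b_i+b_j),\qquad e^{b_j}p_{ji}-e^{b_i}p_{ij}=\tfrac12d(z)(b_i\bar f_i-b_j\bar f_j)+O(b_i^2+b_j^2).
\end{equation}
If $b_i=1$ or $b_j=1$, all terms are $O(1)$ and there is nothing to prove. Otherwise Lemma~\ref{L:lottery} and $1/k_0\le\omega\le b_i,b_j$ give $p_{ji}=\sigma(y)$ and $p_{ij}=\sigma(-y)$, with
\[
y=b_i-b_j+d(z)(b_i\bar f_i-b_j\bar f_j)+O(b_i^2+b_j^2).
\]
The claim follows from $\sigma(y)=\frac12+\frac y4+O(y^2)$ and $e^b=1+b+O(b^2)$.

We have $\mathcal Lx_i=\sum_jP_{ij}p_{ij}(x_j-x_i)$. The symmetry in Eq.~\eqref{S:P}, together with Eqs.~\eqref{S:mom} and \eqref{S:taylor}, gives
\[
\mathcal Lm=\sum_{i,j}\mu_iP_{ij}\,x_i(1-x_j)\big(e^{b_j}p_{ji}-e^{b_i}p_{ij}\big)
=\frac{d(z)}2\sum_i\mu_ib_i\bar f_i\,\big(x_i-(Px)_i\big)+O(\omega^{1+\lambda}).
\]
By Lemma~\ref{L:mix} and $b_i\le1$, we may replace $z$, $\bar f_i$ and $(Px)_i$ by $\Phi(u)$, $\Phi_{x_i}(u)$ and $u$, with an error $O(\omega^2)$. For $n\in\{0,1\}$,
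\[
\Phi_n\cdot(n-u)=u(1-u)(\Phi_1-\Phi_0)+(n-u)\big[(1-u)\Phi_1+u\Phi_0\big].
\]
Hence the sum over $i$ becomes $\omega[\langle\hat\kappa\rangle u(1-u)(\Phi_1-\Phi_0)+O(|v|)]$. With Eq.~\eqref{S:Phi}, this is the first formula.

For the second, write $v=\sum_i\mu_i(\hat\kappa_i-\langle\hat\kappa\rangle)x_i$. Replacing $p_{ij}$ by $1/2$ in $\mathcal Lv$ causes an error of order
\[
\sum_{i,j}\mu_iP_{ij}\big(\hat\kappa_i+\langle\hat\kappa\rangle\big)(b_i+b_j)=O\big(\langle b^2\rangle/\omega+\langle b\rangle\big)=O(\omega^\lambda),
\]
where we used $2b_ib_j\le b_i^2+b_j^2$. What remains is
\[
-\tfrac12v+\tfrac12\sum_i\mu_i\big(\hat\kappa_i-\langle\hat\kappa\rangle\big)\big((Px)_i-u\big).
\]
By Lemma~\ref{L:mix}, the last sum is $O(\omega^{-1}k_0^{-1/2})=O(\omega)$.
\end{proof}

\section{Convergence to the Nash equilibrium}

\begin{proof}[Proof of Theorem~\ref{th:trans}(b)]
Consider the martingales $m(t)-\int_0^t\mathcal Lm$ and $v(t)-\int_0^t\mathcal Lv$. Agent $i$ switches at rate at most one, and a switch changes each of them by at most $3\mu_i/\omega$. Moreover $\sum_i\mu_i^2\le\mu_1\le2M^{-\tau}$. By (II), on a given interval $[n,n+1]$ both stay within $\omega^2$ of their values at time $n$, except with probability at most $4\exp(-c_\omega M^\tau)$. With probability $1-o(1)$ this holds for all integers $n\le t_+$. We work on this event.

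By Lemma~\ref{L:drift}, for $t\in[n,n+1]$ we have $v(t)=v(n)-\frac12\int_n^tv+O(\omega^\lambda)$. Solving this linear equation gives $v(t)=e^{-(t-n)/2}v(n)+O(\omega^\lambda)$. By iteration,
\[
|v(t)|=O(e^{-t/2}+\omega^\lambda).
\]
Write $m_n=m(n)$. Since $\mathcal Lm=O(\omega)$, we have $u(t)=m_n+O(\omega)$ on $[n,n+1]$.

Decrease $u_0$ if necessary so that $u^*\in[u_0,1-u_0]$, and let $I_0=[u_0/2,1-u_0/2]$. The function $V$ is Lipschitz with constant $O(1)$. By Eqs.~\eqref{S:d} and \eqref{S:Phi}, on $I_0$ we can write $V(u)=-\Gamma(u)(u-u^*)$, where $c_4\epsilon\le\Gamma(u)=O(1)$ for a constant $c_4>0$. As long as $m_n\in I_0$, Lemma~\ref{L:drift} gives
\[
m_{n+1}-u^*=\big(1-\omega\Gamma(m_n)\big)(m_n-u^*)+O\big(\omega e^{-n/2}+\omega^{1+\lambda}\big),
\]
and $0\le1-\omega\Gamma(m_n)\le1-c_4\epsilon\omega$. If $m_0,\dots,m_{n-1}\in I_0$, it follows that
\begin{equation}\label{S:iter}
m_n=u^*+\Pi_n\,(u(0)-u^*)+O(\omega^\lambda/\epsilon),\qquad0\le\Pi_n\le e^{-c_4\epsilon\omega n}.
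\end{equation}
The sum of the first two terms lies between $u(0)$ and $u^*$, hence in $[u_0,1-u_0]$. For $c''$ small enough, the error is below $u_0/2$, and so $m_n\in I_0$. By induction, Eq.~\eqref{S:iter} holds for all $n\le t_+$. For $B'$ large enough and $t\in[t_0,t_+]$ we obtain $|u(t)-u^*|=O(\omega^\lambda/\epsilon)$. Lemma~\ref{L:mix} and $\Phi'\le\bar q$ give Eq.~\eqref{eq:nash}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trans}(c)]
Now $Y=wk_0(\pi_j/k_j-\pi_i/k_i)$ has mean $\omega d(z)(\bar f_j-\bar f_i)$. The squared ranges of its independent terms add up to at most $2\bar q\epsilon^2\omega^2/k_0$. So Lemma~\ref{L:lottery} holds with $\kappa_i$ and $\kappa_j$ replaced by $1$. Take $\hat\kappa_i=1$ and $b_i=\omega$. Then Eq.~\eqref{S:mom} holds for every $\gamma>2$ and $\lambda\in(0,1)$. Lemma~\ref{L:mix} and the bound $\mu_1\le2M^{-\tau}$ also hold for every $\gamma>2$. The proofs of Lemma~\ref{L:drift} and of part (b) therefore apply without change.
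\end{proof}

\end{document}
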